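\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{coroll}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[An exact MIP for robust problems with integer adjustments]{An exact mixed-integer reformulation of robust optimization problems with a fixed number of integer adjustments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider weakly connected adjustable robust optimization problems whose uncertainty set is the convex hull of a list of scenarios. If the number of integer adjustments is fixed, we prove that the worst-case cost of a first-level decision can be computed in polynomial time, and that the trilevel problem has an exact single-level mixed-integer formulation of polynomial size. The number of continuous adjustments, the ranges of the integer ones and the dimensions of both upper levels are arbitrary. The main ingredient is an extension of Kannan's theorem on parametric integer programming to polyhedra given by a separation oracle, and hence to mixed-integer programs. We apply the results to storage converters in power systems and show that, under standard complexity assumptions, none of the three structural hypotheses can be dropped.
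\end{abstract}
\maketitle

\section{Introduction}
Decisions under uncertainty can often be corrected once the data has been observed. Adjustable robust optimization (ARO), introduced in \cite{Ben04}, models this by three levels: a planner decides, an adversary selects a scenario, and the planner adjusts. Suppose that the uncertainty set is the convex hull of listed scenarios and that the coefficients of the adjustments are certain. If all adjustments are continuous, one copy of them per scenario gives an exact single-level problem \cite{Ben04}. A single integer adjustment invalidates this argument, because the worst case need no longer be a listed scenario.

For mixed-integer adjustments, the literature offers approximations and exact methods. The former include piecewise decision rules \cite{BG15} and finite adaptability \cite{BC10,Kur24}. The latter include nested column-and-constraint generation \cite{ZZ12} and parametric programming \cite{AP20}. These exact methods list integer assignments explicitly, and exponentially many can be needed even with two integer variables. In general, ARO with mixed-integer adjustments is $\Sigma_3^p$-hard \cite{GLW22}, so that no compact mixed-integer program (MIP) is to be expected. We refer to \cite{PKGH26} for a recent classification.

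Kronqvist, Li and Rolfes \cite{KLR23} proposed to look for single-level MIPs among \emph{weakly connected} problems, in which the upper levels only shift the right-hand side of the third level. Their MIP fixes the integer adjustments in advance, and it relaxes the adversary by McCormick envelopes using bounds on dual variables. It yields an upper bound. This raises the question of which weakly connected problems have a MIP that is both exact and of polynomial size.

We show that it suffices to fix the number $l$ of integer adjustments, provided that the scenarios are listed. More precisely, we prove the following.
\begin{itemize}
\item The adversary needs to mix at most $2^l$ of the listed scenarios (Theorem~\ref{Thm:faces}).
\item For fixed $l$, the adversary's max-min problem can be solved exactly in polynomial time (Theorem~\ref{Thm:second}).
\item For fixed $l$, an exact single-level MIP can be constructed in polynomial time (Theorem~\ref{Thm:MIP}).
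\end{itemize}
Neither dual bounds nor feasibility of the third level are assumed. For one scenario, the second statement is Lenstra's theorem on mixed-integer programs \cite{Len83}. For $l=0$, it is the enumeration of scenarios described above.

The closest earlier result is Kannan's theorem \cite{Kan90,Kan92}, as strengthened by Eisenbrand and Shmonin \cite{ES08}. It decides in polynomial time whether an explicit system $Az\le b$ in a fixed number of variables has an integer solution for every $b$ in a given polyhedron; see also \cite{BW03,BERW25}. It does not allow an arbitrary number of continuous variables next to $z$. Projecting these out can create exponentially many inequalities, already in the plane \cite{Mur80}. We therefore prove a version of Kannan's theorem, in fixed dimension, whose running time does not depend on the number of inequalities (Theorem~\ref{Thm:cover}). To the best of our knowledge, this is new. It also applies to convex semialgebraic sets. In particular, it finds a lattice point of a polytope outside a fixed number of such sets, which Hildebrand and G\"o{\ss} \cite{HG24} achieved under an additional hypothesis on their boundaries.

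Section~\ref{Sec:main} introduces the setting and proves the main results. Section~\ref{Sec:power} applies them to the power system model of \cite{KLR23}. Section~\ref{Sec:limits} examines the necessity of the hypotheses.

\section{An exact MIP for robust optimization with MIP adjustments}\label{Sec:main}
We denote the first-level variables by $x\in\Xcal\subseteq\R^k$, the uncertain vector by $h\in\Omega$ and the adjustments by $y$. The set $\Xcal$ is given by linear constraints and, possibly, integrality constraints. A weakly connected problem has the form
\begin{equation}\label{Prob:ARO}
\min_{x\in\Xcal}\ G(x)+\sup_{h\in\Omega}\ \min_{y\in\Ycal(x,h)}c^\top y,
\qquad
\Ycal(x,h)=\{y\in\R^n\times\Z^l:\ By\ge B_xx+B_hh+b_0\}.
\end{equation}
All data are rational and encoded in binary. We write $z\in\Z^l$ for the integer part of $y$. We let $Q(x,h)$ be the value of the inner minimum, with $Q(x,h)=\infty$ if $\Ycal(x,h)=\emptyset$, and set
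$$W(x)=\sup_{h\in\Omega}Q(x,h),\qquad \Ecal=\{(x,\tau)\in\R^k\times\R:\ W(x)\le\tau\}.$$
The supremum need not be attained, since $Q$ may be discontinuous.

\begin{assumption}\label{Ass}
The uncertainty set is given as $\Omega=\conv\{h^1,\dots,h^m\}$ with $m\geq 1$. The constraints defining $\Xcal$ and $\Ycal(x,h)$ include constant lower and upper bounds on all variables.
\end{assumption}

We fix an integer $R\ge1$ of polynomial encoding length such that these bounds imply $\|x\|_\infty\le R$ and $|c^\top y|\le R$. A list of polynomial length can be computed for polytopes of fixed dimension and for budgeted sets with a fixed budget. As only $B_h\Omega$ matters, boxes of any dimension are also covered if $B_h$ has fixed rank.

\begin{remark}\label{Rem:swap}
The proof of Theorem~2 in \cite{KLR23} asserts that nothing is lost by choosing $z$ before $h$. This is not the case. For $h\in[0,1]$, $z\in\{0,1\}$ and the cost $|h-z|$, the max-min value is $1/2$ and the min-max value is $1$. The upper bound stated in that theorem is unaffected, but an exact formulation has to let $z$ depend on $h$.
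\end{remark}

\subsection{Reducing the dimension of the uncertainty}
We use the Doignon--Bell--Scarf theorem \cite[Theorem~16.5]{Sch86}: if a finite system of linear inequalities has no solution in $\Z^l$, then the same holds for a subsystem of at most $2^l$ inequalities. It plays a similar role in \cite{ES08}. Related reductions to low-dimensional faces are known for finite adaptability with two or three policies \cite{BC10,KMM23}.

\begin{theorem}\label{Thm:faces}
If $Q(x,h^*)>\tau$ for some $h^*\in\Omega$, then $Q(x,h)>\tau$ for a convex combination $h$ of at most $2^l$ of the scenarios $h^1,\dots,h^m$.
\end{theorem}

\begin{proof}
Substitute $h=\sum_i\lambda_ih^i$ in the third-level constraints, add $c^\top y\le\tau$ and project out the continuous adjustments. This gives a finite system $A_\lambda\lambda+A_zz\le b$. At weights $\lambda^*$ representing $h^*$, it has no integer solution $z$. Hence, this is already true for a set $I$ of rows with $1\le|I|\le2^l$. Consider the LP
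$$\max\Big\{t:\ (A_\lambda\lambda)_i-t\ge(A_\lambda\lambda^*)_i\ \text{ for } i\in I,\quad \textstyle\sum_i\lambda_i=1,\quad \lambda\ge0\Big\}.$$
It has an optimal vertex $(\lambda,t)$, and $t\ge0$. At $\lambda$, the rows in $I$ restrict $z$ at least as much as at $\lambda^*$. Thus $Q(x,\sum_i\lambda_ih^i)>\tau$. A vertex has $m+1$ linearly independent active constraints, so at least $m-|I|$ entries of $\lambda$ vanish.
\end{proof}

The bound is sharp. Let $\Omega$ be the standard simplex with coordinates $h_s$, $s\in\{0,1\}^l$, and minimize $y_0\in[0,1]$ subject to $z\in\{0,1\}^l$ and $y_0\ge h_s-\|z-s\|_1$ for all $s$. These constraints are linear in binary $z$. Then $Q=\min_sh_s$, which is positive only if all $2^l$ vertices are mixed.

\subsection{Parametric integer programming with a separation oracle}
We call a rational polyhedron \emph{explicit} if its inequalities are listed. We call it \emph{accessible} if we are given a separation oracle for it and a number $\varphi$ such that it can be described by inequalities of encoding length at most $\varphi$ each. The number $\varphi$ counts towards the input size, whereas the number of inequalities does not. We use four known results.
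\begin{enumerate}
\item[(F1)] For accessible polyhedra, separation and linear optimization are polynomially equivalent \cite[Theorem~6.4.9]{GLS88}. Hence, accessibility is preserved, with polynomial overhead, by intersections with explicit polyhedra and by images and preimages under rational affine maps.
\item[(F2)] In fixed dimension, one can find an integer point of an accessible polyhedron, or decide that none exists, in polynomial time \cite{Len83}, \cite[Section~6.7]{GLS88}.
\item[(F3)] In fixed dimension, the vertices of the integer hull of an explicit polytope can be listed in polynomial time \cite{Har89,CHKM92}.
\item[(F4)] For every $d\ge1$ there is a positive integer $\omega(d)$ such that each nonempty polytope $F\subseteq\R^d$ without integer points has \emph{width} $\max_{u,u'\in F}a^\top(u-u')\le\omega(d)$ in some direction $a\in\Z^d\setminus\{0\}$. This is the flatness theorem, see \cite{KL88}.
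\end{enumerate}

An \emph{instance} consists of an explicit polytope $D\subseteq\R^d$ and accessible polyhedra $P_j\subseteq\R^d\times\R^{l_j}$, $j=1,\dots,K$, whose fibers $P_j(u)=\{z:(u,z)\in P_j\}$ are bounded. We allow $l_j=0$. A point $u\in\Z^d$ is \emph{covered} if $P_j(u)$ contains an integer point for some $j$. This definition also applies to points outside $D$.

We want to decide whether every point of $S=D\cap\Z^d$ is covered. The recursion becomes possible if we first allow the algorithm to return an uncovered point slightly outside $D$.

\begin{lemma}\label{Lem:reflect}
Let $d,K,l_1,\dots,l_K$ be fixed. There is a polynomial-time algorithm that either confirms that every point of $S$ is covered, or returns $p,q\in S$ such that $2p-q$ is uncovered.
\end{lemma}

We briefly describe the idea. Let $C_j=\{u\in\R^d:P_j(u)\ne\emptyset\}$, which is a closed convex set, and divide $D$ into small cells. Far outside $C_j$, the polyhedron $P_j$ can be deleted. Deep inside $C_j$, its fibers have comparable widths, and one integer variable can be eliminated by flatness, in the spirit of \cite{Kan92}. The remaining cells are close to the boundaries of all $C_j$. If their convex hull is small, we continue with this hull as \emph{one} subproblem. If it is large, it contains points deep inside all $C_j$, and reflecting such a point through one of these cells leads outside all $C_j$ at once.

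\begin{proof}
Set $\rho(0)=1$ and $\rho(l)=(2\omega(l)+4)\rho(l-1)+2$. We call $d+\sum_j\rho(l_j)$ the \emph{order} of an instance. We solve an instance in polynomial time, given polynomially many calls to instances of smaller order and polynomial size. This proves the lemma, since the order bounds the depth of the recursion as well as all dimensions and numbers of polyhedra that occur. The algorithm proceeds in rounds, each consisting of Steps 1--5.

\emph{Step 1: Simple cases.}
If $S=\emptyset$, we confirm. Otherwise, if $K=0$, we return any $p=q\in S$. If $d=0$, we test the only point by (F2).

Suppose that $S$ lies in a constant number of known rational hyperplanes. For each one that contains an integer point, we parametrize its integer points by an affine bijection from $\Z^{d-1}$ and substitute this into $D$ and the $P_j$. The resulting instances have smaller order. Solving them solves the given instance, since affine maps preserve the expression $2p-q$. We refer to this as \emph{slicing}.

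For a finite set $S'\subseteq\Z^d$, let
$$V(S')=\max\{|\det(v_1-v_0,\dots,v_d-v_0)|:\ v_0,\dots,v_d\in S'\},\qquad V(\emptyset)=0.$$
The maximum is attained at vertices of $\conv S'$, so $V(S)$ and maximizers $v_0,\dots,v_d$ can be computed by (F3). If $V(S)=0$, then $S$ lies in one hyperplane and we slice.

\emph{Step 2: Cells.}
Now $V(S)\ge1$. Let $\|\cdot\|$ be the maximum norm with respect to the basis $v_1-v_0,\dots,v_d-v_0$. By Cramer's rule and maximality, $\|u-v_0\|\le1$ for all $u\in S$. Set
$$\Lambda=2^d(d+1)!,\qquad N=48(d+1)\Lambda,\qquad\delta=1/N.$$
Divide the ball $\{u:\|u-v_0\|\le1\}$ into $N^d$ closed balls of radius $\delta$, called \emph{cells}. For a cell $E$, let $3E$ and $9E$ be the concentric balls of radii $3\delta$ and $9\delta$. Then
\begin{equation}\label{Eq:reflect}
p,q\in E\ \Rightarrow\ 2p-q\in3E,\qquad\qquad p,q\in3E\ \Rightarrow\ 2p-q\in9E.
\end{equation}
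We discard the cells that miss $S$. A remaining cell is \emph{outer} if $3E\cap C_j=\emptyset$ for some $j$. Otherwise, it is \emph{inner} if $9E\subseteq C_j$ for some $j$, and \emph{critical} if not. Both tests are possible by (F1), the second one by checking the vertices of $9E$. In Steps 3 and 4 we solve the problem for $S\cap E$, for each outer or inner cell $E$. We stop as soon as a pair $p,q$ is returned.

\emph{Step 3: Outer cells.}
If $3E\cap C_j=\emptyset$, we solve the instance with domain $D\cap E$ and without $P_j$. It has smaller order. A confirmation is valid for $S\cap E$. If it returns $p,q$, then $2p-q\in3E$ by \eqref{Eq:reflect}, so this point is not covered by $P_j$ either.

\emph{Step 4: Inner cells.}
Let $9E\subseteq C_j$. If $l_j=0$, then $S\cap E$ is covered. Otherwise, set $\omega=\omega(l_j)$. We search for $a\in\Z^{l_j}\setminus\{0\}$ and an affine function $\gamma$ with
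\begin{equation}\label{Eq:flat}
|a^\top z-\gamma(u)|\le\omega\qquad\text{for all }u\in3E,\ z\in P_j(u).
\end{equation}
The real pairs $(a,\gamma)$ satisfying \eqref{Eq:flat} form an accessible polyhedron, since separation amounts to optimization over the polytope $P_j\cap(3E\times\R^{l_j})$. By symmetry, we may require $a_i\ge1$ for some $i$. For each $i$, we apply (F2) to the projection onto $a$, and then find $\gamma$ by (F1). Thus the search takes polynomial time.

We claim that the search succeeds if some fiber $P_j(u_0)$ with $u_0\in3E$ contains no integer point. This fiber is nonempty, so by (F4) it has width at most $\omega$ in some integer direction $a\neq0$. Let $u\in3E$. By \eqref{Eq:reflect}, there is $z'\in P_j(2u_0-u)$, and convexity gives $\frac12(P_j(u)+z')\subseteq P_j(u_0)$. Hence $P_j(u)$ has width at most $2\omega$ in direction $a$. The functions
$$f(u)=\min_{z\in P_j(u)}a^\top z,\qquad g(u)=\max_{z\in P_j(u)}a^\top z$$
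are continuous on $3E$, with $f$ convex, $g$ concave and $g-\omega\le f+\omega$. A hyperplane separates the hypograph of $g-\omega$ from the epigraph of $f+\omega$. It is not vertical, since both lie over the same full-dimensional set $3E$. So there is an affine $\gamma$ with $g-\omega\le\gamma\le f+\omega$, which is \eqref{Eq:flat}.

Consequently, if the search fails, then $S\cap E$ is covered. If it succeeds, we divide $(a,\gamma)$ by the greatest common divisor of the entries of $a$, which preserves \eqref{Eq:flat}, and compute a unimodular matrix $U$ with first row $a^\top$. We form an instance in dimension $d+1$ with domain
$$\widetilde D=\{(u,w):\ u\in D\cap E,\ 0\le w-\gamma(u)\le1\}.$$
In it, $P_j$ is replaced by the $2\omega+4$ polyhedra
$$P_j^i=\big\{(u,w,z')\in\R^{d+1}\times\R^{l_j-1}:\ \big(u,U^{-1}(w+i,z')\big)\in P_j\big\},\qquad i=-\omega-2,\dots,\omega+1.$$
The other polyhedra are kept and impose no condition on $w$. By the definition of $\rho$, the order decreases by one.

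Every $u\in S\cap E$ extends to an integer point $(u,w)\in\widetilde D$. If $(u,w)$ is covered in the new instance, then $u$ is covered in the old one. Thus a confirmation is valid for $S\cap E$. Suppose instead that the new instance returns an uncovered point $(u,w)=2(p,w_p)-(q,w_q)$. Then $p,q\in S\cap E$, $u=2p-q\in3E$ and $-1\le w-\gamma(u)\le2$. The polyhedra other than $P_j$ do not cover $u$. If $P_j(u)$ contained an integer point $z$, then by \eqref{Eq:flat} the integer $i=a^\top z-w$ would lie in $[-\omega-2,\omega+1]$, and $P_j^i$ would cover $(u,w)$. Hence $2p-q$ is uncovered, and we return $p,q$.

\emph{Step 5: Critical cells.}
Let $H$ be the convex hull of the critical cells, and let $S'=S\cap H$. At this point, all of $S\setminus S'$ is known to be covered. If $V(S')\le V(S)/2$, we replace $D$ by $D\cap H$ and start the next round. As $S'\subseteq S$, its answer is valid for $S$.

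Otherwise, we finish in the present round. Let $t_0,\dots,t_d\in S'$ attain $V(S')$, and let $T\subseteq H$ be their convex hull. In the basis of Step~2, the matrix with columns $t_i-t_0$ has entries in $[-2,2]$ and a determinant of absolute value greater than $1/2$. The entries of its inverse are therefore at most $2^d(d-1)!$ in absolute value. It follows that all $d+1$ barycentric coordinates with respect to $T$ are $\Lambda$-Lipschitz for $\|\cdot\|$.

Let $T_0$ be the set of points whose barycentric coordinates are all at least $1/(2(d+1))=24\delta\Lambda$. It is a translate of $\frac12T$, and $T$ contains the ball of radius $24\delta$ around each point of $T_0$. We apply (F2) to $T_0$.

\emph{Case (a): $T_0$ contains no integer point.} By (F4) and (F2), we find an integer direction $a\ne0$ in which $T$ has width at most $2\omega(d)$. Any $u,u'\in S$ satisfy $\|u-u'\|\le2$, so $u-u'=\sum_{i=1}^d\alpha_i(t_i-t_0)$ with $|\alpha_i|\le2\Lambda$. Hence $|a^\top(u-u')|\le4d\Lambda\omega(d)$. Thus $S$ lies in a constant number of hyperplanes, and we slice.

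\emph{Case (b): $T_0$ contains an integer point $q$.} Then $q\in S$, because $T\subseteq D$. Choose $p\in S$ in a critical cell $E$. We show that $2p-q\notin C_j$ for every $j$, so that we may return $p,q$.

Since no critical cell is outer, each point of a critical cell is within distance $4\delta$ of $C_j$. By convexity, this holds for each point of $H$, and in particular for the ball of radius $24\delta$ around $q$. Comparing support functions shows that $C_j$ contains the ball of radius $20\delta$ around $q$. Since $E$ is not inner, there is $p_j\in9E\setminus C_j$, and $\|p_j-p\|\le10\delta$. Therefore $q_j=q+2(p_j-p)$ belongs to $C_j$. The midpoint of $q_j$ and $2p-q$ is $p_j\notin C_j$. Hence $2p-q\notin C_j$.

\emph{Running time.}
The integer $V(S)$ initially has polynomial encoding length and is at least halved between rounds. So there are polynomially many rounds, each with a constant number of recursive calls. The points $v_0,\dots,v_d$ are always integer points of the initial polytope $D$. Thus every round adds a constant number of inequalities to $D$, and their encoding length has a polynomial bound that does not depend on the round. Consequently, all instances that we call have polynomial size.
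\end{proof}

To keep the reflected point inside $D$, we use the dyadic subdivision of Hayes and Larman \cite{HL83}.

\begin{theorem}\label{Thm:cover}
Let $d,K,l_1,\dots,l_K$ be fixed. Given an explicit polytope $D\subseteq\R^d$ and accessible polyhedra $P_j\subseteq\R^d\times\R^{l_j}$ with bounded fibers, one can decide in polynomial time whether
$$\forall u\in D\cap\Z^d\quad\exists j\in\{1,\dots,K\}\quad\exists z\in\Z^{l_j}:\quad(u,z)\in P_j,$$
and find a violating point $u$ if there is one.
\end{theorem}

\begin{proof}
The polytope $D$ is the union of the polynomially many simplices spanned by affinely independent sets of its vertices. So we may assume that $D$ is described by at most $2d+2$ inequalities with integer data. On $D\cap\Z^d$, the slack $s(u)$ of each inequality is a nonnegative integer of polynomial encoding length. It thus lies in one of polynomially many ranges $\{0\},[1,2],[2,4],\dots$. Prescribing a range for every inequality yields polynomially many subpolytopes, which together contain $D\cap\Z^d$. If $p,q$ belong to the same subpolytope, then $s(2p-q)=2s(p)-s(q)\ge0$ for every slack, so $2p-q\in D$. It remains to apply Lemma~\ref{Lem:reflect} to each subpolytope.
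\end{proof}

\begin{coroll}\label{Cor:convex}
Theorem~\ref{Thm:cover} remains true if the $P_j$ are convex subsets of a given box, defined by polynomial inequalities of fixed degree with integer coefficients.
\end{coroll}

\begin{proof}
Replace each $P_j$ by the convex hull of its integer points. The vertices of this hull lie in the box, and linear optimization over it takes polynomial time in fixed dimension \cite{KP00}. By (F1), it is accessible.
\end{proof}

\subsection{Solving the second level}
We return to \eqref{Prob:ARO}. The set $\Ecal$ is closed, as it is an intersection, over $h\in\Omega$, of finite unions of polyhedra. It need not be convex, but it can be described with coefficients of moderate size.

\begin{lemma}\label{Lem:signs}
One can compute in polynomial time a positive integer $\Delta$ such that membership of $(x,\tau)$ in $\Ecal$ depends only on the signs, in $\{-,0,+\}$, of the forms $a^\top(x,\tau,1)$ with $a\in\Z^{k+2}$ and $\|a\|_1\le\Delta$.
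\end{lemma}

\begin{proof}
Substitute $h=\sum_i\lambda_ih^i$, add $c^\top y\le\tau$ and clear denominators. For each integer $z$ within its bounds, eliminate the continuous adjustments by Farkas' lemma. The extreme multipliers can be taken to consist of subdeterminants. So the triples $(x,\tau,\lambda)$ for which $z$ can be completed are described by finitely many inequalities with integer coefficients of polynomial encoding length.

Now $(x,\tau)\notin\Ecal$ if and only if one can select one such inequality for each $z$ so that some $\lambda$ in the standard simplex violates all of them. For each selection, eliminate $\lambda$ by Motzkin's transposition theorem. However many inequalities were selected, an extreme multiplier has at most $m+1$ nonzero entries, given by subdeterminants of order at most $m$. Hence the complement of $\Ecal$ is a finite union of sets defined by strict and weak inequalities with integer coefficients of polynomial encoding length. Hadamard's inequality provides a computable bound $\Delta$.
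\end{proof}

\begin{theorem}\label{Thm:second}
Let $l$ be fixed and let Assumption~\ref{Ass} hold. Given rational $x$ and $\tau$, one can in polynomial time either confirm $W(x)\le\tau$ or find $h\in\Omega$ with $Q(x,h)>\tau$. Moreover, $W(x)$ can be computed exactly in polynomial time.
\end{theorem}

\begin{proof}
By Theorem~\ref{Thm:faces}, it suffices to treat each of the polynomially many sets $\{\bar h^0,\dots,\bar h^d\}$ of at most $2^l$ listed scenarios. Let $\Sigma=\{\lambda\in\R^d:\lambda\ge0,\ \sum_i\lambda_i\le1\}$ and $h(\lambda)=\bar h^0+\sum_i\lambda_i(\bar h^i-\bar h^0)$. Let $P$ be the projection onto $(\lambda,z)$ of the explicit polytope
$$\{(\lambda,y)\in\Sigma\times\R^{n+l}:\ By\ge B_xx+B_hh(\lambda)+b_0,\ c^\top y\le\tau\}.$$
Then $P$ is accessible, with a polynomial-time oracle, and $Q(x,h(\lambda))>\tau$ if and only if $P(\lambda)$ contains no integer point. We compute an integer $\Gamma\ge1$ of polynomial encoding length such that $P$ has a description with integer coefficients of absolute value at most $\Gamma$. Set $M=(d+2)!\,\Gamma^{d+2}$.

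We claim that if $P(\lambda^*)\cap\Z^l=\emptyset$ for some $\lambda^*\in\Sigma$, then this also happens at a point of $\Sigma\cap\frac1M\Z^d$. For each integer $z$ within its bounds, select an inequality of $P$ violated by $(\lambda^*,z)$. After substituting $z$, it reads $a_z^\top\lambda\le b_z$, with integer data and $\|a_z\|_\infty\le\Gamma$. The LP
$$\max\{\varepsilon:\ a_z^\top\lambda\ge b_z+\varepsilon\ \text{ for all these } z,\quad\lambda\in\Sigma,\quad\varepsilon\le1\}$$
has a positive value. By Cramer's rule, an optimal vertex $(\lambda,\varepsilon)$ satisfies $\varepsilon\ge1/((d+1)!\,\Gamma^{d+1})$. Round the entries of $\lambda$ down to multiples of $1/M$. The point stays in $\Sigma$, and each $a_z^\top\lambda$ changes by at most $d\Gamma/M<\varepsilon$. All selected inequalities remain violated, which proves the claim.

The first assertion now follows from Theorem~\ref{Thm:cover} with $K=1$, $D=M\Sigma$ and $P_1=\{(u,z):(u/M,z)\in P\}$.

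For the second one, we first test $\tau=R$. If the test fails, then $W(x)=\infty$. Otherwise, $W(x)\in[-R,R]$. Membership of $(x,\tau)$ in $\Ecal$ changes at $\tau=W(x)$. So this value is a root of one of the forms in Lemma~\ref{Lem:signs} in which $\tau$ has a nonzero coefficient. It is thus rational, and its denominator is at most $\Delta$ times the common denominator of $x$. Bisection followed by continued fractions recovers it exactly.
\end{proof}

\subsection{The single-level MIP}
A MIP can simulate a polynomial-time algorithm on binary input. However, $x$ may be continuous, and we want to represent all feasible decisions without discretizing them. We therefore let binary variables select a region on which the signs in Lemma~\ref{Lem:signs} are constant. The regions come from the decomposition of Frank and Tardos \cite{FT87}. Replacing a real input by a rational one with the same signs is also a standard device in real complexity theory, see \cite{FK00}.

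We may assume that $\Delta$ is a power of two. Set $s=k+2$ and define $L$ by $2^L=(2\Delta)^s$. For $v=(v_1,\dots,v_s)$ with $v_i\in\Z^s$, let $\Ccal(v)$ be the set of all $(x,\tau)$ for which there is $\theta\in\R^s$ with
\begin{equation}\label{Eq:region}
(x,\tau,1)=\sum_{i=1}^s\theta_iv_i,\qquad 0<\theta_i\le R\quad\text{and}\quad\Big\|\sum_{j>i}\theta_jv_j\Big\|_\infty\le\frac{\theta_i}{2\Delta}\quad\text{for all }i.
\end{equation}
We call $v$ \emph{good} if $\emptyset\ne\Ccal(v)\subseteq\Ecal$. We encode $v$ by binary variables $\sigma$ through $v_{ij}=-2^L+\sum_{t=0}^{L+1}2^t\sigma_{ijt}$.

\begin{theorem}\label{Thm:MIP}
Let $l$ be fixed and let Assumption~\ref{Ass} hold. One can construct in polynomial time a linear system $A_\sigma\sigma+A_\eta\eta\ge b$ such that the feasible set of
\begin{subequations}\label{Prob:MIP}
\begin{align}
\min\ &G(x)+\tau\\
\text{s.t.}\ &x\in\Xcal,\quad\tau\le R,\quad(x,\tau,1)=\textstyle\sum_iw_i,\\
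&0\le\theta_i\le R,\quad-\theta_i\mathbf 1\le2\Delta\textstyle\sum_{j>i}w_j\le\theta_i\mathbf 1&&\text{for all }i,\\
&w_{ij}=-2^L\theta_i+\textstyle\sum_{t=0}^{L+1}2^t\kappa_{ijt}&&\text{for all }i,j,\\
&0\le\kappa_{ijt}\le R\sigma_{ijt},\quad\theta_i-R(1-\sigma_{ijt})\le\kappa_{ijt}\le\theta_i&&\text{for all }i,j,t,\label{Con:McCormick}\\
&A_\sigma\sigma+A_\eta\eta\ge b,\quad\sigma,\eta\text{ binary}\label{Con:circuit}
\end{align}
\end{subequations}
projects exactly onto $\{(x,\tau):x\in\Xcal,\ W(x)\le\tau\le R\}$. In particular, for every function $G$, problems \eqref{Prob:ARO} and \eqref{Prob:MIP} have the same value and, if feasible, the same optimal first-level decisions.
\end{theorem}

\begin{proof}
First, each $\Ccal(v)$ is contained in $\Ecal$ or disjoint from it. Let $(x,\tau)\in\Ccal(v)$, and let $a$ be an integer vector with $\|a\|_1\le\Delta$. If $a^\top v_i=0$ for all $i$, then $a^\top(x,\tau,1)=0$. Otherwise, let $i$ be the first index with $a^\top v_i\ne0$. Then $|\theta_ia^\top v_i|\ge\theta_i$, whereas the later terms sum to at most $\theta_i/2$ in absolute value. So the sign of $a^\top(x,\tau,1)$ depends only on $v$, and Lemma~\ref{Lem:signs} applies.

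Consequently, we can decide in polynomial time whether $v$ is good. We replace $0<\theta_i$ by $0\le\theta_i$ in \eqref{Eq:region} and maximize $\min_i\theta_i$. This LP either shows that $\Ccal(v)$ is empty or yields a rational point in it, which we test by Theorem~\ref{Thm:second}. By the Cook--Levin construction, this algorithm can be converted in polynomial time into a circuit of NAND gates with input $\sigma$. A gate with binary inputs $\alpha,\beta$ and binary output $\eta$ is expressed by $\eta\ge1-\alpha$, $\eta\ge1-\beta$ and $\eta\le2-\alpha-\beta$. Fixing the final output to one gives a system \eqref{Con:circuit} that is solvable in $\eta$ exactly if $\sigma$ encodes a good tuple.

Now consider a feasible solution of \eqref{Prob:MIP}. The McCormick constraints \eqref{Con:McCormick} are exact because $\sigma$ is binary. Hence $w_i=\theta_iv_i$ for a good $v$, and \eqref{Eq:region} holds except that some $\theta_i$ may vanish. Taking convex combinations with a solution of \eqref{Eq:region} shows that $(x,\tau)$ lies in the closure of $\Ccal(v)$. Since $\Ecal$ is closed, $W(x)\le\tau$.

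Conversely, let $x\in\Xcal$ and $W(x)\le\tau\le R$. Then $\xi_1=(x,\tau,1)$ satisfies $\|\xi_1\|_\infty\le R$. Given $\xi_i\ne0$, Dirichlet's theorem on simultaneous approximation provides an integer $1\le q\le(2\Delta)^s$ and $v_i\in\Z^s$ with
$$\Big\|\,q\,\frac{\xi_i}{\|\xi_i\|_\infty}-v_i\Big\|_\infty\le\frac1{2\Delta}.$$
Set $\theta_i=\|\xi_i\|_\infty/q$ and $\xi_{i+1}=\xi_i-\theta_iv_i$. Then $\|v_i\|_\infty\le2^L$ and $\|\xi_{i+1}\|_\infty\le\theta_i/(2\Delta)$, and inductively $\theta_i\le\|\xi_i\|_\infty\le R$. Integer coordinates are approximated exactly. So $\xi_{i+1}$ vanishes wherever $\xi_i$ vanishes or has maximal absolute value, and the support shrinks strictly. If $\xi_i=0$, we take $v_i=0$, $\theta_i=1$ and $\xi_{i+1}=0$.

After $s$ steps we have $\xi_{s+1}=0$, and \eqref{Eq:region} holds. As $\Ccal(v)$ contains the point $(x,\tau)\in\Ecal$, the tuple $v$ is good. Its encoding extends $(x,\tau)$ to a feasible solution of \eqref{Prob:MIP}.
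\end{proof}

\section{Application to smart converters in power systems}\label{Sec:power}
In the model of \cite[Section~3]{KLR23}, the first level plans generation and day-ahead trades, and the adversary chooses the available renewable power. The third level adjusts generators, trades and storages, subject to DC power flow equations and line limits. We use this model with explicit bounds on all variables and with an uncertainty set spanned by a list of weather scenarios.

We also allow storage $i$ to be connected through $n_i$ identical converter modules. Omitting the indices of the storage and of the period $t$, the converter constraints read
\begin{subequations}\label{Eq:storage}
\begin{align}
&\mu_{ch},\mu_{dch}\in\Z_{\ge0},\qquad\mu_{ch}+\mu_{dch}\le n_i,\\
&\mu_{ch}P_{ch,\min}\le P_{ch}\le\mu_{ch}P_{ch,\max},\\
&\mu_{dch}P_{dch,\min}\le P_{dch}\le\mu_{dch}P_{dch,\max}.
\end{align}
\end{subequations}
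The case $n_i=1$ is the one in \cite{KLR23}. As there, the storages are lossless: all other constraints and the cost involve these variables only through $P_{dch}-P_{ch}$. We call a pair $(i,t)$ \emph{discrete} if one of its two minimum rates is positive.

\begin{coroll}\label{Cor:power}
Let the number $r$ of discrete pairs be fixed. Then the worst-case cost of a day-ahead plan is the supremum over mixtures of at most $4^r$ weather scenarios, and it can be computed in polynomial time. The planning problem has an exact single-level MIP of polynomial size. Both bounds are polynomial in the size of the network, the horizon, the number of scenarios and the encoding length of the data, including $\log n_i$.
\end{coroll}

\begin{proof}
At a pair that is not discrete, integrality can be dropped without changing $Q$. Indeed, given a relaxed solution, subtract $\min\{P_{ch},P_{dch}\}$ from both powers and assign all $n_i$ modules to the direction that remains in use, if any. This satisfies \eqref{Eq:storage} and preserves $P_{dch}-P_{ch}$. The resulting problem is weakly connected with $l=2r$, and Theorems~\ref{Thm:faces}, \ref{Thm:second} and \ref{Thm:MIP} apply.
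\end{proof}

The following example shows that such a bound cannot be obtained by listing converter settings. Consider one period and two islanded buses, each with an integer demand $n_0\ge2$. Each bus has a curtailable renewable generator, and the available powers $(h_1,h_2)$ range over the segment from $(n_0,0)$ to $(0,n_0)$. Each bus also has a sufficiently charged storage with $n_0$ modules, which can only idle or discharge at rate one. We charge a wear cost of one per unit discharged. The third-level cost is then
$$\lceil n_0-h_1\rceil+\lceil h_1\rceil.$$
Checking the two listed scenarios gives $n_0$, the true worst case is $n_0+1$, and fixing the converters in advance costs $2n_0$. A setting with $\mu_1$ and $\mu_2$ active modules is feasible exactly for $n_0-\mu_1\le h_1\le\mu_2$. If its cost is at most $n_0+1$, this interval has length at most one. So any list of settings that certifies the true value has at least $n_0$ entries, which is exponential in the input size.

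\section{Complexity results}\label{Sec:limits}
Theorem~\ref{Thm:MIP} rests on listed scenarios, a fixed $l$ and weak connection. We now show that none of these can simply be omitted, and that the resulting MIP cannot be expected to be solvable in polynomial time. Parts (a) and (b) are variants of standard reductions, compare \cite{GLW22,PKGH26}. Part (d) is a consequence of a theorem of Nguyen and Pak \cite{NP20}.

\begin{theorem}\label{Thm:limits}
\begin{enumerate}
\item[(a)] If Theorem~\ref{Thm:MIP} holds for $l=0$ and boxes $\Omega$ given by inequalities, then $\mathrm{NP}=\mathrm{coNP}$.
\item[(b)] If $l$ is part of the input, feasibility of \eqref{Prob:ARO} is $\Sigma_3^p$-hard, even if $\Omega$ is an interval and $B_h$ has two nonzero entries. Theorem~\ref{Thm:MIP} for this class would imply $\Sigma_3^p=\mathrm{NP}$.
\item[(c)] If one coefficient of $x$ may depend on $h$, then already for $l=1$ and $\Omega=[0,1]$ the feasible first-level decisions need not be the projection of any mixed-integer linear system.
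\item[(d)] Feasibility of \eqref{Prob:ARO} is $\mathrm{NP}$-complete for $l=5$, $m=4$ and $k=1$. Unless $\mathrm P=\mathrm{NP}$, the number of integer variables in an exact MIP constructed in polynomial time therefore cannot be bounded in terms of $l$, $m$ and $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given a graph, let $\Omega$ be the unit cube indexed by its vertices. Minimize the sum of variables $y_{ij}\in[0,1]$, one per edge, subject to $y_{ij}\ge\pm(h_i-h_j)$. Then $Q=\sum_{ij}|h_i-h_j|$ is convex, so $W$ is the size of a maximum cut. An exact MIP would place the $\mathrm{coNP}$-complete question whether $W\le\tau$ in $\mathrm{NP}$.

(b) Consider a sentence $\exists x\,\forall u\,\exists w:\Phi(x,u,w)$ over binary vectors, with $\Phi$ in conjunctive normal form and $u=(u_0,\dots,u_{q-1})$. Let $\Omega=[0,2^q-1]$. The third level chooses binary $u,w$ subject to the clause inequalities and to $-\frac12\le\sum_i2^iu_i-h\le\frac12$. An integer $h$ determines $u$, and every $h\in\Omega$ permits some $u$. So the problem is feasible exactly if the sentence is true.

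(c) Let $x_1\in[\frac14,\frac34]$, $x_2,x_3\in[0,1]$ and $z\in\{0,1\}$, with constraints
$$z-1\le h-x_1\le z,\qquad z-1\le hx_2-x_3\le z.$$
For $h<x_1$, they force $z=0$ and $hx_2\le x_3$. For $h>x_1$, they force $z=1$ and $hx_2\ge x_3$. Hence $x$ is feasible for all $h$ if and only if $x_3=x_1x_2$. The convex subsets of this surface have dimension at most one, so it is not a countable union of polyhedra. The projection of a mixed-integer linear system always is.

(d) Membership in $\mathrm{NP}$ follows from Theorem~\ref{Thm:MIP}. By \cite{NP20}, it is $\mathrm{NP}$-complete to decide sentences
$$\exists x\in J\cap\Z\quad\forall u\in D\cap\Z^2\quad\exists w\in\Z^3:\quad A(x,u,w)\le b,$$
where $J$ is an interval and $D$ an axis-parallel rectangle. We may assume that $D$ has integer corners. Since $x$ and $u$ are bounded, we may also add bounds of polynomial encoding length on $w$ \cite[Chapter~17]{Sch86}. Take $\Xcal=J\cap\Z$ and $\Omega=D$. The third level chooses $(u,w)\in\Z^5$ with $u\in D$, $\|u-h\|_\infty\le\frac12$ and $A(x,u,w)\le b$. As in (b), this is feasible exactly if the sentence is true. Finally, feasibility of a MIP with a bounded number of integer variables can be decided in polynomial time \cite{Len83}.
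\end{proof}

\section{Conclusion}
For weakly connected problems over listed scenarios, the condition that makes a deterministic MIP tractable, namely a fixed number of integer variables, also makes the adversary's problem tractable. As a result, the three levels can be replaced by one exact MIP of polynomial size, although exponentially many integer adjustments may be in use.

These are complexity results. The degree of our polynomials grows quickly with $l$, and \eqref{Prob:MIP} contains an encoded algorithm, so we do not propose it as a practical substitute for the approximation in \cite{KLR23}. In particular, it gives no efficient method when every storage is discrete throughout a long horizon. It remains open how the degree must depend on $l$, and whether the encoded algorithm can be replaced by a direct geometric formulation.

\end{document}
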